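\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UH}{\mathbb{H}}
\newcommand{\cUH}{\overline{\mathbb{H}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat{p}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Identification and non-identification of the jump measure from optimal CRRA portfolios in pure-jump models with differential interest rates}
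\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the optimal portfolio, viewed as a function of relative risk aversion, determines the market. We consider pure-jump models with one stock, constant coefficients, bounded jumps and a positive risk premium. We show that this function determines the jump measure and the excess drift up to finitely many moments, and up to the unit of time alone if the premium times the largest upward jump is less than the variance rate. Uniqueness fails in general: there are families of frictionless markets, of arbitrarily large dimension, in which every CRRA investor chooses the same portfolio. A known spread between the borrowing and lending rates removes the ambiguity. For each market, all but finitely many positive spreads below the premium lead to exact identification.
\end{abstract}

\section{Introduction}

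The aim of this paper is to decide how much of a pure-jump market can be read off from the portfolios that are optimal in it. We work in the constant-coefficient case of the model of Junca and Serrano \cite{JS}. The stock is driven by a marked point process, short sales are prohibited, and borrowing may cost more than lending earns. An investor with utility $x^\gamma/\gamma$ keeps a constant fraction $\hp(\gamma)$ of wealth in the stock. Junca and Serrano compute this fraction and plot it against $\gamma$ \cite[Section 5.3]{JS}. The curve consists of an arc of lenders, a plateau of fully invested agents and an arc of borrowers. We ask whether it determines the jump measure and the drift. In the frictionless Black--Scholes model the curve is a hyperbola and reveals one number. With jumps, the datum and the unknown are both functions of one variable.

The direct problem is well understood, see Kallsen \cite{Ka} and Nutz \cite{Nu} for exponential L\'evy models and Cuoco and Liu \cite{CL} for non-linear wealth dynamics. Most work on the inverse problem takes the market as given and looks for the preferences, see e.g.\ Dybvig and Polemarchakis \cite{DP}, He and Huang \cite{HH} and, recently, Angoshtari and Zariphopoulou \cite{AZ}.

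The closest results that we know of recover probabilities from other data. K\"ubler and Polemarchakis \cite{KP} identify beliefs from asset demand as prices and wealth vary. Bouzianis and Hughston \cite{BH} determine a L\'evy exponent, up to a tilt and a linear term, from prices of power payoffs. Lin and Hu \cite{LH} and Okamura and Otobe \cite{OO} characterize a distribution by the values of its fractional moments, when either the centre or the exponent varies. In our problem the prices never change, and the value of a fractional moment is not observed along a line. One only sees a level curve, along which the centre and the exponent move together. We have not found this question in the literature.

We assume that the jumps are bounded, that the risk premium is positive and that there is no arbitrage. A change of the unit of time does not affect the curve. Apart from this, our results are as follows.
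\begin{itemize}
\item[(a)] The arc of lenders determines the market up to an explicit finite number of moments. This number is zero if the premium times the largest upward jump is less than the variance rate (Theorem \ref{thm:moments}).
\item[(b)] The ambiguity left in (a) does occur. For every $d$ there is a $d$-parameter family of frictionless markets with smooth jump densities, no two of them related by a change of time unit, that have the same optimal portfolio for every $\gamma<1$ (Theorem \ref{thm:family}).
\item[(c)] Suppose the borrowing spread is positive and less than the premium. Except for finitely many values of the spread, which depend on the market, the whole curve determines the market and the spread up to the unit of time. A known spread also fixes that unit (Theorem \ref{thm:spread}).
\end{itemize}

Our approach is to continue the curve analytically through $\gamma=-\infty$ and down from $\gamma=+\infty$. Each integer $\gamma\ge2$ that it reaches gives a linear relation between moments, and these relations form a triangular system of the kind met in Abel--Goncharov interpolation \cite{Wh}. For (b) we construct a curve whose continuation to the complex plane misses several integers, and we show by an index computation that each missing relation leaves a free parameter. This step uses pseudo-differential operators of variable order, which go back to Unterberger and Bokobza \cite{UB}, and an inversion device for Abel operators due to Zheng \cite{Zh}.

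The paper is organized as follows. Section 2 introduces the model and the identification problem, and Section 3 the main assumption. In Section 4 we prove (a) and (c), and in Section 5 we prove (b). Section 6 contains examples, among them the numerical example with differential rates from \cite{JS}, whose jumps are unbounded.

\section{Market model, differential rates and the identification problem}

Let $N(dz,dt)$ be a Poisson random measure with compensator $\nu(dz)\,dt$, where $\nu$ is a finite measure on $(-1,\infty)$ and $\nu(\{0\})=0$. The stock price satisfies
\[
dS_t=S_{t-}\Bigl[\mu\,dt+\int z\,N(dz,dt)\Bigr].
\]
In the notation of \cite{JS}, $\nu$ is the image of $\lambda F$ under the jump map $f$. Cash earns the known rate $r$ and is borrowed at the rate $r+s$, with \emph{spread} $s\ge0$. The margin payment function is thus $g(p)=-s(p-1)^+$. If the fraction $p_t$ of wealth is held in the stock, then
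\[
dV_t=V_{t-}\Bigl\{[r+g(p_t)+p_t(\mu-r)]\,dt+p_t\int z\,N(dz,dt)\Bigr\}.
\]
We write $p$ for portfolios and reserve $\pi$ for the number. Portfolios take values in the set $K$ of all $p\ge0$ such that $1+pz\ge0$ on $\supp\nu$.

It is convenient to encode $\nu$ and $\mu-r$ in the single signed measure
\begin{equation}\label{eq:m}
m(dz):=z\,\nu(dz)+(\mu-r)\,\delta_0(dz),
\end{equation}
from which both can be recovered. We call the pair $(m,s)$ a \emph{market}. For a signed measure $\sigma$ we put
\[
M_k(\sigma):=\int z^k\,\sigma(dz),\qquad H_\sigma(p,q):=\int(1+pz)^q\,\sigma(dz).
\]
Then $M_0:=M_0(m)$ is the risk premium and $M_1:=M_1(m)=\int z^2\,\nu(dz)$ is the variance rate.

Consider the utility of terminal wealth $x^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ stands for $\log x$. Let $\hp(\gamma)$ denote the maximizer over $K$ of the strictly concave function
\[
G_\gamma(p):=r+g(p)+p(\mu-r)+\int\frac{(1+pz)^\gamma-1}{\gamma}\,\nu(dz).
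\]
At interior points $p\ne1$ of $K$ we have
\begin{equation}\label{eq:slope}
G_\gamma'(p)=H_m(p,\gamma-1)-s\mathbf 1_{\{p>1\}}.
\end{equation}
The constant portfolio $\hp=\hp(\gamma)$ is optimal for every horizon, see \cite{JS,Nu}. Indeed, let $\hat V$ be its wealth and $V$ that of another portfolio $p_t$. The relative drift of $V_t\hat V_t^{\gamma-1}e^{-\gamma G_\gamma(\hp)t}$ is $g(p_t)-g(\hp)+(p_t-\hp)H_m(\hp,\gamma-1)\le0$, and optimality follows from concavity of the utility.

For $c>0$ the markets $(m,s)$ and $(cm,cs)$ have the same function $\hp$, since they differ only in the unit of time. Our problem is to find out whether this is the only ambiguity.

\section{Main assumption: bounded jumps and positive premium}

Except in Proposition \ref{prop:up}, every market is assumed to satisfy
\begin{equation}\label{A}
\supp\nu\text{ is a compact subset of }(-1,\infty),\qquad M_0>0,\qquad m\text{ is not a positive measure}.\tag{A}
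\end{equation}
The last condition excludes arbitrage. It says that there are downward jumps or $\mu<r$. Under \eqref{A} we have $\nu\neq0$, and $\hp(\gamma)$ exists and is positive.

Let $[a,b]$ be the convex hull of $\supp\nu\cup\{0\}$, and let
\[
\I:=\{p\in\R:1+pa>0,\ 1+pb>0\}.
\]
This is an open interval containing $[0,1]$. Put $\ell_p(z):=p^{-1}\log(1+pz)$ and $\ell_0(z):=z$, and define
\[
\Phi_\sigma(p,\theta):=\int e^{-\theta\ell_p(z)}\,\sigma(dz),\qquad\text{so that}\qquad H_\sigma(p,q)=\Phi_\sigma(p,-pq).
\]

\begin{lemma}\label{lem:theta}
For $p\in\I$ and $s\in[0,M_0]$ the equation $\Phi_m(p,\theta)=s$ has a unique real solution $\theta_s(p)$, which is positive if $s<M_0$. It is real-analytic in $(p,s)$ on a neighbourhood of $\I\times[0,M_0]$.
\end{lemma}
\begin{proof}
Since $\ell_p(z)$ has the sign of $z$, we have
\[
\partial_\theta\Phi_m(p,\theta)=-\int z\,\ell_p(z)e^{-\theta\ell_p(z)}\,\nu(dz)<0.
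\]
Moreover $\Phi_m(p,0)=M_0$. As $\theta\to\infty$, $\Phi_m(p,\theta)$ tends to $-\infty$ if $a<0$ and to $\mu-r<0$ if $a=0$. The implicit function theorem completes the proof.
\end{proof}

We write $\theta:=\theta_0$. By \eqref{eq:slope}, for $p\in(0,1)$,
\begin{equation}\label{eq:foc}
\hp(\gamma)=p\iff(1-\gamma)p=\theta(p).
\end{equation}
If $s<M_0$, the same holds for $p\in\I\cap(1,\infty)$ with $\theta_s$ in place of $\theta$. If $s\ge M_0$, nobody borrows. In Merton's model the analogue of $\theta$ is constant.

\section{Analytic continuation approach and identification results}

Let $\K(m)$ be the vector space of finite signed measures $\sigma$ on $\R$ with compact support such that
\[
\Phi_\sigma(p,\theta(p))=0\quad\text{for all real $p$ near }0.
\]
It contains $m$. No sign condition is imposed on $\sigma$, and its support need not lie in $[a,b]$. Define $\kappa(m):=0$ if $b=0$, and otherwise
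\[
\kappa(m):=\#\Bigl\{k\in\{1,2,\dots\}:\int(1-z/b)^k\,m(dz)\ge0\Bigr\}.
\]
These integrals are non-increasing in $k$ and tend to $-\infty$ or to $\mu-r<0$. Hence $\kappa(m)$ is finite, and
\begin{equation}\label{eq:crit}
\kappa(m)=0\iff bM_0<M_1.
\end{equation}
We denote the open upper half-plane by $\UH$.

\begin{lemma}\label{lem:nodes}
For each integer $k>\kappa(m)$ there is a unique $p_k\in\I$ with $\theta(p_k)=-kp_k$. It is negative, and every $\sigma\in\K(m)$ satisfies
\begin{equation}\label{eq:nodes}
\int(1+p_kz)^k\,\sigma(dz)=0.
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $H_m(\cdot,k)$ is strictly increasing on $\I$ and positive at $0$. As $k>\kappa(m)$, it is negative near the left end of $\I$. So it has a unique root $p_k\in\I$, and $p_k<0$. Since $H_m(p,k)=\Phi_m(p,-kp)$, this proves the first assertion.

The function $\theta$ extends holomorphically to a thin open rectangle $\mathcal R\subset\C$ containing $[p_k,0]$. For $p\in\UH$ and real $z$ we have $1+pz\notin(-\infty,0]$. Therefore $p\mapsto\Phi_\sigma(p,\theta(p))$, defined with the principal logarithm, is holomorphic on $\mathcal R\cap\UH$ and on a disc around $0$. It vanishes on the disc, hence on $\mathcal R\cap\UH$. Now let $p\to p_k$ in $\UH$. The exponent $-\theta(p)/p$ tends to $k>0$, so the integrand converges boundedly to $(1+p_kz)^k$.
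\end{proof}

\begin{theorem}\label{thm:moments}
Let $(m,s)$ satisfy \eqref{A}. An element $\sigma$ of $\K(m)$ is determined by its moments $M_0(\sigma),\dots,M_{\kappa(m)}(\sigma)$. In particular $\dim\K(m)\le\kappa(m)+1$.

Let $(m',s')$ be another market satisfying \eqref{A}, and suppose that $\hp'(\gamma)=\hp(\gamma)<1$ for infinitely many $\gamma$. Then $m'\in\K(m)$. If moreover $bM_0<M_1$, then $m'=cm$ for some $c>0$.
\end{theorem}
\begin{proof}
For $k>\kappa(m)$, relation \eqref{eq:nodes} reads
\begin{equation}\label{eq:rec}
M_k(\sigma)=-\sum_{j<k}\binom kj p_k^{\,j-k}M_j(\sigma).
\end{equation}
Thus the listed moments determine all the others, and the moments determine a compactly supported measure.

By \eqref{eq:foc}, the functions $\theta$ of the two markets agree at infinitely many points of $[0,1]$. Both are analytic on a neighbourhood of $[0,1]$, so they agree near $0$. Hence $m'\in\K(m)$. If $bM_0<M_1$, then $\K(m)=\R m$ by \eqref{eq:crit}, and $c>0$ because both premia are positive.
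\end{proof}

\begin{remark}
The criterion $bM_0<M_1$ concerns only one of the two markets. When it holds, \eqref{eq:rec} reconstructs $m/M_0$ from the curve. The node $p_k$ is the solution of $(1-\gamma)p=\theta(p)$ for the inadmissible exponent $\gamma=k+1$. For instance $p_1=-M_0/M_1$.
\end{remark}

We now add the information carried by the borrowers. For $0<s<M_0$, the measure $m_s:=m-s\delta_0$ satisfies \eqref{A}, with the same $a$, $b$ and $M_1$ and with premium $M_0-s$. Its function $\theta$ is $\theta_s$. Let
\[
\mathcal E(m):=\bigl\{s\in(0,M_0):\K(m)\cap\K(m_s)\ne\{0\}\bigr\}.
\]

\begin{theorem}\label{thm:spread}
Let $m$ satisfy \eqref{A}. The set $\mathcal E(m)$ is finite, and it contains no $s$ with $b(M_0-s)<M_1$.

Let $s\in(0,M_0)\setminus\mathcal E(m)$, and let $(m',s')$ be a market satisfying \eqref{A} that has the same optimal portfolio as $(m,s)$ for every $\gamma<1$. Then $(m',s')=(cm,cs)$ for some $c>0$. In particular, if $s'=s$ then $\mu'=\mu$ and $\nu'=\nu$.
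\end{theorem}
\begin{proof}
If $b(M_0-s)<M_1$, then $\K(m_s)=\R m_s$ by Theorem \ref{thm:moments}. Also $m_s\notin\K(m)$, because $\Phi_{m_s}(p,\theta(p))=-s$. So $s\notin\mathcal E(m)$. Fix one such value $s_0\in(0,M_0)$.

Let $\sigma_1,\dots,\sigma_d$ be a basis of $\K(m)$. Choose $\delta>0$ such that $1+pz>0$ whenever $|p|\le\delta$ and $z$ lies in $[a,b]$ or in the support of some $\sigma_i$. The functionals $\sigma\mapsto\Phi_\sigma(p,\theta_{s_0}(p))$, $|p|\le\delta$, have no common non-zero null vector in $\K(m)$. Hence there are $x_1,\dots,x_d\in[-\delta,\delta]$ such that
\[
D(s):=\det\bigl[\Phi_{\sigma_i}(x_j,\theta_s(x_j))\bigr]_{i,j\le d}
\]
does not vanish at $s_0$. By Lemma \ref{lem:theta}, $D$ is analytic on a neighbourhood of $[0,M_0]$, so it has finitely many zeros in this interval. If $0\ne\sigma\in\K(m)\cap\K(m_s)$, then $\Phi_\sigma(p,\theta_s(p))=0$ on all of $[-\delta,\delta]$ by analyticity, and therefore $D(s)=0$. Thus $\mathcal E(m)$ is finite.

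For the second assertion, Theorem \ref{thm:moments} gives $m'\in\K(m)$. Each $p>1$ close to $1$ is optimal in the first market for $\gamma=1-\theta_s(p)/p$. The first-order condition in the second market then gives $\Phi_{m'}(p,\theta_s(p))=s'$. By analyticity this extends to $p$ near $0$, so $m'-s'\delta_0\in\K(m_s)$. With $c:=s'/s$ we obtain
\[
m'-cm=(m'-s'\delta_0)-cm_s\in\K(m)\cap\K(m_s)=\{0\}.
\]
Finally $c>0$, since $m'\ne0$.
\end{proof}

\section{Distinct markets with the same optimal portfolios}

In this section $\mu=r$, $s=0$, $a=-3/4$ and $b=3/2$. Measures have smooth densities, which we denote by the same letters. We pass to the variable $w=-1/p$. For $\sigma\in C_c^\infty(\R)$ and $w\in\UH$ put
\[
A_\sigma(w,q):=\int(w-z)^q\sigma(z)\,dz,\qquad 0<\arg(w-z)<\pi .
\]
The distribution $(x+i0)^q$ is an entire function of $q$ \cite[Section 3.2]{H1}. Accordingly $A_\sigma$ extends to a smooth function on $\cUH\times\C$ that is entire in $q$. If $|w|$ is large, or if $w$ is real and lies outside an interval containing $0$ and $\supp\sigma$, then
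\begin{equation}\label{eq:APhi}
A_\sigma(w,q)=w^q\,\Phi_\sigma(-1/w,q/w).
\end{equation}
Let $I_\pm^\alpha\sigma(w):=\Gamma(\alpha)^{-1}\int_0^\infty y^{\alpha-1}\sigma(w\mp y)\,dy$, continued analytically in $\alpha$, so that $I^0_\pm$ is the identity. For real $\sigma$, $w$ and $q$, the reflection formula for $\Gamma$ gives
\begin{equation}\label{eq:Im}
\Im A_\sigma(w,q)=-\frac{\pi}{\Gamma(-q)}I_-^{q+1}\sigma(w),\qquad
\Im\bigl[e^{-i\pi q}A_\sigma(w,q)\bigr]=\frac{\pi}{\Gamma(-q)}I_+^{q+1}\sigma(w).
\end{equation}

\subsection{A curve that misses several integers}

\begin{lemma}\label{lem:branch}
Let $n\ge3$ be odd. There are a real function $m\in C_c^\infty(\R)$, a function $Q\in C^\infty(\cUH)$ holomorphic in $\UH$, and an integer $k^*\ge n$ with the following properties.
\begin{itemize}
\item[(i)] $m(z)=z\phi_0(z)$, where $\phi_0$ is smooth, positive on $(a,b)$ and zero elsewhere. The function $|m|$ is monotone near $a$ and near $b$, and \eqref{A} holds.
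\item[(ii)] $A_m(w,Q(w))=0$ and $\partial_qA_m(w,Q(w))\ne0$ on $\cUH$. We have $Q(w)=w\,\theta(-1/w)$ for real $w\notin[a,b]$ and for large $|w|$.
\item[(iii)] $|Q|<k^*$ on $[a,b]$, and $Q(b)$ is not an integer.
\item[(iv)] $Q$ omits the values $0,1,\dots,n-1$ on $\cUH$. For each integer $k\in[n,k^*]$, the function $Q-k$ has at most one zero $w_k$ in $\cUH$. This zero is simple and lies in $(1/2,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ be a smooth probability density supported in $[-1,1]$, and put $\rho_\eps:=\eps^{-1}\rho(\cdot/\eps)$. Let $\chi(z):=\exp(-1/[(z-a)(b-z)])$ on $(a,b)$ and $\chi:=0$ elsewhere. We take
\[
m(z):=-\rho_\eps(z+\tfrac12)+e^\Lambda\rho_\eps(z-\tfrac12)+2^n\rho_\eps(z-1)+\eta z\chi(z),
\]
with $\Lambda\in(\mathbb N+\frac12)\log2$, $0<\eps<1/8$ and $\eta>0$. All of (i) is clear, except for $M_0>0$, which is shown in Step 3. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in the other variables, by taking first $\Lambda$ large, then $\eps$ small, then $\eta$ small.

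\smallskip\emph{Step 1. A sector estimate.} For $\tau\in\UH$ define
\[
\zeta:=\log\frac{\tau+1/2}{\tau-1/2},\qquad\omega:=\log\frac{\tau+1/2}{\tau-1},\qquad W:=\frac\omega\zeta .
\]
Both logarithms have imaginary part in $(-\pi,0)$, so $\arg W$ is a bounded harmonic function. We examine its boundary values.
\begin{itemize}
\item For $\tau<-1/2$ and for $\tau>1$ they vanish.
\item For $1/2<\tau<1$ we have $\zeta>0$, $\Im\omega=-\pi$ and $\Re\omega>\log2$.
\item For $|\tau|<1/2$ we have $\zeta=x-i\pi$ and $\omega=x'-i\pi$ with $x'<x$, so that $|\arg W|=\arctan(x/\pi)-\arctan(x'/\pi)$. Here $x-x'\le\log4$ if $\tau\le1/3$, and $x'\ge\log(5/4)$ if $\tau\ge1/3$.
\end{itemize}
In every case $|\arg W|$ stays below a constant less than $\pi/2$. By the maximum principle there is an absolute constant $c_0$ with $|W|\le c_0\Re W$ on $\UH$.

Put $y=y(\tau):=\Lambda\Re W/\log2>0$ and $\omega_0:=\log2-i\pi$. The function $W$ tends to $3/2$, $1$, $0$, $\infty$ at the points $\infty$, $-1/2$, $1/2$, $1$, respectively, and has no other zero on $\cUH$. Fix $y^*<\infty$. On the set $\{y\le y^*\}$ we have $W=O(1/\Lambda)$. Hence $\tau\to1/2$, $\omega\to\omega_0$ and $\arg\zeta\to0$ there, uniformly as $\Lambda\to\infty$. It follows that
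\begin{equation}\label{eq:y}
\Lambda W=y\,\omega_0+o(1),\qquad\Lambda/\zeta=y+o(1)\qquad\text{on }\{y\le y^*\}.
\end{equation}

\smallskip\emph{Step 2. An approximate equation.} Since $n$ is odd, the function
\[
f(y):=1-2^ne^{-y\omega_0}=1+2^{n-y}e^{i\pi(y-n)}
\]
has no zero on $[0,\infty]$. Let $v_0:=-\log f$ be the continuous branch with $v_0(\infty)=0$. For $y\ge n$ we have $\Re f>0$. For $y\le n$ we have $f(y)=2^{n-y}e^{i\pi(y-n)}[1+2^{y-n}e^{-i\pi(y-n)}]$, and the bracket has positive real part. Thus, for integers $k\ge0$,
\begin{equation}\label{eq:v0}
\Im v_0(k)=\pi(n-k)^+ .
\end{equation}
Let $v^*:=1+\max|v_0|$. For $w\in\cUH$ and $|v|\le v^*$ put
\[
\tau:=w+i\eps,\qquad q:=\frac{\Lambda+v}{\zeta(\tau)},\qquad F(w,v):=(\tau+\tfrac12)^{-q}A_m(w,q).
\]
We claim that
\begin{equation}\label{eq:F}
F(w,v)=e^{-v}-f(y(\tau))+o(1).
\end{equation}
Let $\Psi(u,q):=(u+i)^{-q}A_\rho(u,q)$ and $u_j:=(w-z_j)/\eps$, where $(z_1,z_2,z_3)=(-\frac12,\frac12,1)$. Then
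\[
F=-\Psi(u_1,q)+e^{-v}\Psi(u_2,q)+2^ne^{-(\Lambda+v)W}\Psi(u_3,q)+O(\eta).
\]
The constant in $O(\eta)$ depends only on $n$, $\Lambda$ and $\eps$, because the coefficient of $\eta$ is continuous in $(w,v)$, including at $w=\infty$.

We have $\Psi(u,q)\to1$ whenever $q/(u+i)\to0$. For bounded $u$ this follows from continuity and $\Psi(u,0)=1$. For $|u|\ge4$ it follows from $\log\frac{u-x}{u+i}=O(1/|u+i|)$, $|x|\le1$. Now
\[
\Bigl|\frac q{u_j+i}\Bigr|\le\frac{2\Lambda\eps}{|(\tau-z_j)\zeta(\tau)|}.
\]
For $j=1,2$ and fixed $\Lambda$ this tends to $0$ uniformly as $\eps\to0$. Indeed, $|\tau-z_j|\ge\eps$ and $\zeta(\tau)\to\infty$ as $\tau\to z_j$, while away from $z_j$ the denominator is bounded below. For $j=3$ the same holds outside any fixed neighbourhood of $\tau=1$. Near that point $q$ is bounded and $\Re q\ge1$, so the third term of $F$ is $O(|\tau-1|)$ with or without the factor $\Psi$.

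Finally, $e^{-(\Lambda+v)W}=e^{-y\omega_0}+o(1)$. On $\{y\le y^*\}$ this follows from \eqref{eq:y}. On $\{y>y^*\}$ both exponentials have modulus at most $2^{-y^*/2}$ once $\Lambda\ge2c_0v^*$, and $y^*$ is arbitrary. This proves \eqref{eq:F}.

\smallskip\emph{Step 3. The function $Q$.} By \eqref{eq:F} and Rouch\'e's theorem, $F(w,\cdot)$ has exactly one zero $v(w)$ in the disc $|v-v_0(y)|<1$. It is simple, and
\begin{equation}\label{eq:v}
v(w)=v_0(y(\tau))+o(1).
\end{equation}
By the implicit function theorem, $v$ is smooth on $\cUH$ and holomorphic in $\UH$. It extends holomorphically across $\R\setminus[a,b]$ and to $w=\infty$, because $F$ does. We set
\[
Q(w):=\frac{\Lambda+v(w)}{\zeta(w+i\eps)} .
\]
At infinity, $F(\infty,v)$ is a non-zero multiple of $\Phi_m(0,\Lambda+v)$, and $v(\infty)=o(1)$ because $y(\infty)$ is large. The conjugate of $v(\infty)$ is a zero in the same disc, so $v(\infty)$ is real. Since $\Phi_m(0,\cdot)$ is strictly decreasing, we get $M_0>0$ and $\theta(0)=\Lambda+v(\infty)$.

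The function $Q(w)/w$ is holomorphic at infinity, with value $\theta(0)$. By \eqref{eq:APhi} and local uniqueness in the implicit function theorem, it equals $\theta(-1/w)$ for large $|w|$. By analyticity it does so on $\R\setminus[a,b]$ as well. This proves (ii).

On $[a,b]$ we have $|Q|\le2\Lambda/\inf\{|\zeta(\tau)|:\tau\in\UH,\ |\tau|\le2\}$, so $k^*$ can be chosen to depend only on $n$ and $\Lambda$. As $\zeta(b)=\log2$ and $v(b)=o(1)$, we have $Q(b)=\Lambda/\log2+o(1)$. This proves (iii).

\smallskip\emph{Step 4. Integer values.} Suppose $Q(w)=k$ for an integer $k\ge0$, that is, $k\zeta(\tau)=\Lambda+v(w)$. Clearly $k\ne0$. We claim that
\begin{equation}\label{eq:vk}
v(w)=v_0(k)+o(1).
\end{equation}
Fix a large $y^*$. If $y\le y^*$, then $k=y+o(1)$ by \eqref{eq:y}. If $k\le y^*$, then $\Re\zeta\to\infty$, so $\omega\to\omega_0$, and $\Lambda W=k\omega\Lambda/(\Lambda+v)$ again gives $y=k+o(1)$. If both $y$ and $k$ exceed $y^*$, then $v_0(y)$ and $v_0(k)$ are both small. So \eqref{eq:vk} follows from \eqref{eq:v}. Since $\Im v(w)=k\Im\zeta(\tau)<0$, formulas \eqref{eq:v0} and \eqref{eq:vk} exclude $k<n$.

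Let $n\le k\le k^*$. The function $\zeta$ extends to a conformal map of $\C\setminus[-\frac12,\frac12]$ onto $\{|\Im\zeta|<\pi\}\setminus\{0\}$. Let $D_k$ be the preimage of the disc $\{(\Lambda+v)/k:|v-v_0(k)|<1\}$. As $v_0(k)$ is real, $D_k$ is symmetric about $\R$, and $D_k\cap\R\subset(\frac12,\infty)$. By \eqref{eq:vk}, every zero of $Q-k$ lies in $D_k$ when $\eps$ is small. Such a zero is also a root of the real polynomial $A_m(\cdot,k)$.

On $\overline{D_k}$, in the coordinate $v=k\zeta(w)-\Lambda$, we have
\[
(w+\tfrac12)^{-k}A_m(w,k)=e^{-v}-1+2^n\bigl(\tfrac32e^{-\zeta}-\tfrac12\bigr)^k+o(1)=e^{-v}-f(k)+o(1).
\]
The last equality is clear for bounded $k$. It is uniform in $k$ because $|\Im\zeta|\le1/k$ gives
\[
\bigl|\tfrac32e^{-\zeta}-\tfrac12\bigr|^k\le\bigl(1+\tfrac3{2k}\bigr)^k\max\{\tfrac12,e^{-\Re\zeta}\}^k\le e^{3/2}\max\{2^{-k},e^{v^*-\Lambda}\}.
\]
By Rouch\'e's theorem $A_m(\cdot,k)$ has exactly one root in $D_k$. It is simple, and it is real by symmetry. If this root is a zero of $Q-k$, differentiating $A_m(w,Q(w))=0$ shows that $Q'\ne0$ there. This proves (iv).
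\end{proof}

\subsection{Two lemmas on operators of variable order}

The proof of the first lemma adapts the composition used by Zheng \cite[Theorem 2.1]{Zh} for orders in $(0,1)$.

\begin{lemma}\label{lem:abel}
Let $\alpha,\psi$ be smooth real functions on $[w_0,w_1]$, and let $\sigma,u\in C_c^\infty(\R)$ vanish on $[w_1,\infty)$. Suppose that
\[
I_-^{\alpha(w)}\sigma(w)=\psi(w)\,I_-^{\alpha(w)}u(w),\qquad w\in[w_0,w_1].
\]
Then $|\sigma(w)|\le C\max_{[w,w_1]}|u|$ on $[w_0,w_1]$ for some constant $C$. The mirror statement holds for $I_+$.
\end{lemma}
\begin{proof}
Choose integers $L>l\ge0$ such that $\beta:=\alpha+l$ takes values in $(0,L)$. Then $I_-^\alpha u=(-1)^lI_-^\beta u^{(l)}$. Define
\[
\mathcal Wh(w):=\int_w^{w_1}\frac{(x-w)^{L-\beta(x)-1}}{\Gamma(L-\beta(x))}\,h(x)\,dx .
\]
By Fubini's theorem,
\[
\mathcal W(\psi I_-^\alpha u)(w)=(-1)^l\int_w^{w_1}(z-w)^{L-1}k(w,z)\,u^{(l)}(z)\,dz,
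\]
where, with $x=w+t(z-w)$,
\[
k(w,z)=\int_0^1\psi(x)\frac{t^{L-\beta(x)-1}(1-t)^{\beta(x)-1}}{\Gamma(L-\beta(x))\Gamma(\beta(x))}\,dt .
\]
This kernel is smooth, and $k(w,w)=\psi(w)/(L-1)!$. Integrate by parts $l$ times, which produces no boundary terms, and then apply $(-d/dw)^{L-l}$. The result has the form $\psi(w)u(w)+\int_w^{w_1}k_\psi(w,z)u(z)\,dz$ with $k_\psi$ bounded. Treating the left side of the hypothesis in the same way, we get
\[
\sigma(w)+\int_w^{w_1}k_1(w,z)\sigma(z)\,dz=\psi(w)u(w)+\int_w^{w_1}k_\psi(w,z)u(z)\,dz .
\]
Gronwall's inequality gives the conclusion.
\end{proof}

For the second lemma we use the standard calculus of operators $\Op(\mathfrak a)$ with symbols in $S^\varrho=S^\varrho_{1,0}(\R\times\R)$, see \cite[Section 18.1]{H3}. For $\mathfrak a,\mathfrak b\in S^\varrho$, the symbol of $\Op(\mathfrak a)\Op(\mathfrak b)$ is
\begin{equation}\label{eq:comp}
\sum_{k<L}\frac1{k!}\,\partial_\xi^k\mathfrak a\,(-i\partial_w)^k\mathfrak b
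\end{equation}
plus a remainder in $S^{2\varrho-L}$ that depends continuously on $\mathfrak a$ and $\mathfrak b$. The map $\Op$ is continuous from $S^0$ to the bounded operators on $L^2$.

We also use the classical index formula for singular integral operators \cite{GK}. Let $P_\pm$ be the projections of $L^2(\R)$ onto positive and negative frequencies. If $\phi$ is continuous, nowhere zero and equal to $1$ outside a compact set, then $\phi P_++P_-$ is a Fredholm operator of index $-\frac1{2\pi}[\arg\phi]_{-\infty}^{\infty}$.

\begin{lemma}\label{lem:index}
Let $\alpha,j:\R\to\C$ be smooth, with $j$ nowhere zero, and let $\mathfrak a\in S^\varrho$ for some $\varrho$. Suppose that
\begin{itemize}
\item[(i)] there is $w^*$ such that $\alpha(w)=0$ and $\mathfrak a(w,\xi)=j(w)\in\{-1,1\}$ for $|w|\ge w^*$;
\item[(ii)] modulo $S^{-\infty}$, the symbol $\mathfrak a$ equals $j\,\xi^{-\alpha}$ for $\xi\ge2$ and $\bar j\,|\xi|^{-\bar\alpha}$ for $\xi\le-2$.
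\end{itemize}
If $[\arg j]_{-\infty}^\infty=-\pi l$, then $\Op(\mathfrak a)$ has at least $l$ linearly independent null vectors in $C_c^\infty(\R)$.
\end{lemma}
\begin{proof}
Let $\lambda$ be a smooth real function that equals $0$ on $(-\infty,1]$ and $\log$ on $[2,\infty)$. For $0<h\le1$ put
\[
e_h(w,\xi):=\exp\bigl[\alpha(w)\lambda(h\xi)+\bar\alpha(w)\lambda(-h\xi)\bigr],\qquad E_h:=\Op(e_h).
\]
Increase $\varrho$ so that $\varrho\ge1+\max|\alpha|$. Then $e_h^{\pm1}\to1$ in $S^\varrho$ as $h\to0$. In \eqref{eq:comp} for the pair $(e_h^{-1},e_h)$, the powers of $\xi$ of variable order cancel. The terms with $k\ge1$ are therefore bounded in $S^{-1/2}$, and they are supported in $|\xi|\ge1/h$. So they tend to $0$ in $S^0$, as does the remainder if $L\ge2\varrho$. Hence $\Op(e_h^{-1})E_h$ tends to the identity in operator norm on $L^2$. Fix $h$ so small that $E_h$ is injective on $C_c^\infty(\R)$.

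By \eqref{eq:comp} again, $T:=\Op(\mathfrak a)E_h$ is an elliptic operator of order $0$. Put $j_h:=jh^\alpha$. Modulo $S^{-1/2}$, the symbol of $T$ is $j_h$ for large positive $\xi$ and $\bar j_h$ for large negative $\xi$. For $|w|\ge w^*$ it is exactly $j(w)$. Consequently $T$ differs by a compact operator on $L^2$ from
\[
j_hP_++\bar j_hP_-=\bar j_h\bigl[(j_h/\bar j_h)P_++P_-\bigr].
\]
The argument of $j_h/\bar j_h$ changes by $-2\pi l$, so $T$ has index $l$. Its null vectors vanish for $|w|\ge w^*$ and are smooth by ellipticity. The operator $E_h$ maps them injectively to null vectors of $\Op(\mathfrak a)$ in $C_c^\infty(\R)$.
\end{proof}

\subsection{The family of markets}

Fix $n$, $m$, $Q$ and $k^*$ as in Lemma \ref{lem:branch}. Let $\mathcal S$ be the space of real $\sigma\in C_c^\infty(\R)$ supported in $[a,b]$ such that $A_\sigma(w,Q(w))=0$ on $\cUH$.

\begin{lemma}\label{lem:dim}
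$\dim\mathcal S\ge n$.
\end{lemma}
\begin{proof}
For $0\le k\le k^*$ put $\Pi_k(w):=w-w_k$ if $Q-k$ has a zero, and $\Pi_k:=1$ if it has none. Let $\Pi:=\prod_k\Pi_k$, and let $n'\ge n$ be the number of indices of the second kind. Take a smooth probability density $\rho_0$ supported in $(a,0)$ and put
\[
Z(w):=\exp\Bigl(-Q(w)\int\log(w-z)\rho_0(z)\,dz\Bigr).
\]
Then $Z$ is positive on $[b,\infty)$ and at each $w_k$, while $Z=|Z|e^{-i\pi Q}$ on $(-\infty,a]$. For real $\sigma\in C_c^\infty(\R)$ and $w$ in a small real neighbourhood of $[a,b]$, define
\[
J\sigma(w):=\frac{\Im\bigl[Z(w)A_\sigma(w,Q(w))\bigr]}{\Pi(w)}.
\]

\smallskip\emph{Step 1. The symbol of $J$.} Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The Fourier transform of $(x+i0)^q$, see \cite[Section 7.1]{H1}, gives
\[
(x+i0)^q=\frac{e^{i\pi q/2}}{\Gamma(-q)}\int\chi_0(\xi)\xi^{-q-1}e^{ix\xi}\,d\xi+B(x,q),
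\]
with $B$ entire in both variables. For an integer $k\ge0$ the first term vanishes and $B(x,k)=x^k$ is real. Hence $\Im[Z(w)B(w-z,Q(w))]/\Pi(w)$ is a smooth kernel. Up to this kernel, $J$ is a pseudo-differential operator with a symbol of the form (ii) of Lemma \ref{lem:index}, where
\[
\alpha=Q+1,\qquad j=-\frac{i\pi Ze^{i\pi Q/2}}{\Gamma(-Q)\,\Pi}.
\]
By Lemma \ref{lem:branch}, the zeros of $1/\Gamma(-Q)$ in $[a,b]$ are simple and are exactly those of $\Pi$. So $j$ is smooth and nowhere zero near $[a,b]$.

By \eqref{eq:Im}, we have
\begin{equation}\label{eq:ext}
J\sigma(w)=c(w)I_-^{\alpha(w)}\sigma(w)\quad(w\ge b),\qquad J\sigma(w)=c(w)I_+^{\alpha(w)}\sigma(w)\quad(w\le a)
\end{equation}
near the endpoints, where $c$ and $\alpha$ are real and $c\ne0$. Extend $c$ and $\alpha$ to smooth real functions on the two half-lines, with $c\neq0$ everywhere and with $\alpha=0$, $|c|=1$ for $|w|\ge w^*$. Use \eqref{eq:ext} to define $J\sigma$ on all of $\R$. The symbol keeps its form, with $j=ce^{i\pi\alpha/2}$ on $[b,\infty)$ and $j=ce^{-i\pi\alpha/2}$ on $(-\infty,a]$.

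Let $\chi_1\in C_c^\infty(\R)$ be real and equal to $1$ near $[-w^*,w^*]$. The complex-linear extension of
\[
\sigma\mapsto J(\chi_1\sigma)+j(1-\chi_1)\sigma
\]
satisfies the hypotheses of Lemma \ref{lem:index} and commutes with conjugation. Its null vectors vanish for $|w|\ge w^*$, so they are null vectors of $J$.

\smallskip\emph{Step 2. The argument of $j$.} The half-lines $(-\infty,a]$ and $[b,\infty)$ contribute $-\frac\pi2(Q(a)+1)$ and $-\frac\pi2(Q(b)+1)$. On $[a,b]$ the factor $Ze^{i\pi Q/2}$ contributes $\frac\pi2(Q(a)+Q(b))$. These add up to $-\pi$. The remaining factor is
\[
\frac1{\Gamma(-Q)\,\Pi}=\frac1{\Gamma(k^*+1-Q)}\prod_{k=0}^{k^*}\frac{k-Q}{\Pi_k}.
\]
The Gamma factor contributes nothing, because $\Re(k^*+1-Q)>0$ on $[a,b]$ and $Q$ is real at the endpoints. Each quotient $(k-Q)/\Pi_k$ is continuous and zero-free on $\cUH$, real on $\R\setminus(a,b)$, and asymptotic to $-\theta(0)w^{1-\deg\Pi_k}$ at infinity. Its change of argument along $[a,b]$ therefore equals that along a large upper semicircle, run from left to right. This is $-\pi$ if $\Pi_k=1$, and $0$ otherwise. Altogether
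\[
[\arg j]_{-\infty}^\infty=-\pi(n'+1).
\]
By Lemma \ref{lem:index}, $J$ has at least $n+1$ independent real null vectors in $C_c^\infty(\R)$.

\smallskip\emph{Step 3. Null vectors.} Let $\sigma$ be a real null vector. By \eqref{eq:ext} and Lemma \ref{lem:abel} with $u=0$, it is supported in $[a,b]$. The function $U(w):=Z(w)A_\sigma(w,Q(w))$ is holomorphic in $\UH$ and continuous on $\cUH$. It is bounded, since $Q(w)=O(|w|)$ and $\log(w-z)-\log(w-z')=O(1/|w|)$ for $z,z'\in[a,b]$. It is real on $[a,b]$ because $J\sigma=0$, and on the rest of $\R$ by \eqref{eq:Im}. By reflection and Liouville's theorem, $U$ is a real constant. Requiring this constant to vanish is one linear condition on $\sigma$.
\end{proof}

\begin{lemma}\label{lem:dom}
For each $\sigma\in\mathcal S$ there is $C$ such that $|\sigma|\le C|m|$ near $a$ and near $b$.
\end{lemma}
\begin{proof}
For real $w$ near $b$ write $Q=q_1+iq_2$. Then
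\[
0=A_\sigma(w,q_1)+iq_2\int_0^1\partial_qA_\sigma(w,q_1+itq_2)\,dt .
\]
Let $B_\sigma(w)$ be the real part of the integral, which is a smooth function of $w$. Taking imaginary parts and using \eqref{eq:Im}, we obtain
\[
\frac\pi{\Gamma(-q_1)}\,I_-^{q_1+1}\sigma=q_2B_\sigma .
\]
The same identity holds for $m$. The number $\partial_qA_m(b,Q(b))$ is real and non-zero, so $B_m\neq0$ near $b$. Also $1/\Gamma(-q_1)\ne0$ near $b$, by Lemma \ref{lem:branch}(iii). Hence
\[
I_-^{q_1+1}\sigma=(B_\sigma/B_m)\,I_-^{q_1+1}m\qquad\text{near }b.
\]
The claim at $b$ follows from Lemma \ref{lem:abel} and the monotonicity of $|m|$. At $a$ we argue in the same way with $e^{-i\pi q}A_\sigma(w,q)$ and $I_+$. Here $Q(a)$ is not a non-negative integer, by Lemma \ref{lem:branch}(iii) and (iv).
\end{proof}

\begin{theorem}\label{thm:family}
For every $d\ge1$ there are linearly independent real functions $\phi_0,\dots,\phi_d\in C_c^\infty(\R)$, supported in $[-3/4,3/2]$ and with $|\phi_i|\le\phi_0$, such that the following holds. The markets with $\mu=r$, $s=0$ and
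\[
\nu(dz)=\Bigl(\phi_0(z)+\sum_{i=1}^dc_i\phi_i(z)\Bigr)dz,\qquad\sum_{i=1}^d|c_i|<1,
\]
satisfy \eqref{A}, and they all have the same optimal portfolio $\hp(\gamma)$ for every $\gamma<1$. No two of these jump measures are proportional.
\end{theorem}
\begin{proof}
Take $n\ge d+2$ odd. By Lemma \ref{lem:dim}, the space $\{\sigma\in\mathcal S:\sigma(0)=0\}$ has dimension at least $d+1$, and it contains $m=z\phi_0$. Choose $\sigma_1,\dots,\sigma_d$ in this space such that $m,\sigma_1,\dots,\sigma_d$ are independent, and put $\phi_i:=\sigma_i/z$. These functions are smooth. By Lemma \ref{lem:dom} and the positivity of $\phi_0$ on $(a,b)$, the ratios $\phi_i/\phi_0$ are bounded on $(a,b)$. After rescaling, $|\phi_i|\le\phi_0$.

Let $m':=m+\sum_ic_i\sigma_i$. Its jump density is positive exactly on $(a,b)$, so $\I=(-2/3,4/3)$ and $K=[0,4/3]$ do not depend on the $c_i$. By \eqref{eq:APhi} and Lemma \ref{lem:branch}(ii), we have $\Phi_{m'}(p,\theta(p))=0$ for all $p\in\I$. Since $\Phi_{m'}(p,\cdot)$ is strictly decreasing and $\theta>0$, the premium of $m'$ is positive, and \eqref{A} holds. For the same reason the slope
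\[
H_{m'}(p,\gamma-1)=\Phi_{m'}(p,(1-\gamma)p),\qquad 0<p<4/3,
\]
has the sign of $\theta(p)-(1-\gamma)p$. This sign does not depend on the $c_i$, and therefore neither does the maximizer of $G_\gamma$. The last assertion follows from linear independence.
\end{proof}

\begin{remark}
When $\mu=r$ and $s=0$, maximizing $G_\gamma$ is the one-period portfolio problem for an excess return with law $\nu/\nu(\R)$. So Theorem \ref{thm:family} also provides different return distributions, with smooth densities and compact support, for which all CRRA investors demand the same amount of the risky asset.
\end{remark}

\begin{remark}
The markets of Theorem \ref{thm:family} have a very large premium relative to their variance, and by Theorem \ref{thm:moments} any such example must have $bM_0\ge M_1$. We do not know the exact range of uniqueness in the frictionless case. Nor do we know whether the finite set $\mathcal E(m)$ can be non-empty. All our results concern exact data and assert nothing about stability.
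\end{remark}

\section{Examples}

\subsection{Moderate upward jumps}

\begin{example}
The criterion $bM_0<M_1$ holds for every market satisfying \eqref{A} whose jumps are all downward, since then $b=0$. It also holds if the premium is $6\%$ a year, the volatility $\sqrt{M_1}$ is $20\%$, and no jump raises the price by more than $66\%$. In these cases the portfolios of the lenders with integer relative risk aversion determine $m$ up to a factor, among all markets satisfying \eqref{A}. Moreover $\mathcal E(m)$ is empty, so any known spread in $(0,M_0)$ leads to exact identification from the whole curve.
\end{example}

\subsection{Upward jumps of unbounded size}

Suppose now that the stock drifts down relative to cash and jumps only upwards. Within this class neither a bound on the jumps nor the criterion $bM_0<M_1$ is needed.

\begin{prop}\label{prop:up}
Consider two markets whose jump measures are finite, are carried by $(0,\infty)$ and have finite second moments. Suppose that both have a positive premium and a drift below $r$. If $\hp(\gamma)=\hp'(\gamma)<1$ for all $\gamma$ in a non-empty open interval, then $m'=cm$ for some $c>0$.
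\end{prop}
\begin{proof}
Rescale $m$ and $m'$ so that $r-\mu=r-\mu'=1$. Then $M:=\int z\,\nu(dz)>1$. For each $x>0$ the equation
\[
\int z(1+pz)^{-x}\,\nu(dz)=1
\]
has a unique root $p(x)>0$, which is real-analytic in $x$. It equals $\hp(1-x)$ whenever the latter is less than $1$. So the function $p(\cdot)$ is the same for both markets.

Put $w:=1/p(x)$ and $\bar z:=M^{-1}\int z^2\,\nu(dz)$. Jensen's inequality gives $1\ge M(1+p(x)\bar z)^{-x}$, whence $w=O(M^{-1/x})$ as $x\downarrow0$. The equation can be written as
\[
p(x)^x=\int z(w+z)^{-x}\,\nu(dz),
\]
and likewise for $\nu'$. For $0<x\le1/2$ we have
\[
0\le z^{1-x}-z(w+z)^{-x}\le z^{1-x}\frac w{w+z}\le w^{1/2}z^{1/2-x}.
\]
It follows that $\int z^{1-x}\,(\nu-\nu')(dz)=O(M^{-1/(2x)})$ as $x\downarrow0$. The left side is holomorphic in the strip $|\Re x|<1$ and has a zero of infinite order at $0$, so it vanishes identically. By uniqueness for the Mellin transform, $\nu=\nu'$.
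\end{proof}

\begin{example}
In the numerical example with differential rates in \cite[Section 5.3]{JS}, jumps arrive at rate $1$ and equal $e^Y-1$, where $Y$ is exponential with parameter $10$. The other parameters are $\mu=-0.05$, $r=0.045$ and $s=0.005$. The premium is $1/9-0.095>s$, and Proposition \ref{prop:up} applies. Within the class of that proposition, any piece of the arc of lenders determines $m$ up to a factor. Given the spread, one point on the arc of borrowers then determines the factor, by \eqref{eq:slope}. Thus the curve plotted there determines the drift, the jump intensity and the whole jump-size distribution.
\end{example}

\end{document}
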